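# A Counting Proof for Packet Scheduling in a Bounded Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online scheduling of packets with weights and deadlines in a single buffer of finite size. Fung (2009) showed by a charging scheme that the deterministic algorithm GREEDYQUEUE is 2-competitive, and Li (2009) presented a second analysis using a potential function. We give a simpler proof, which only counts packets above a weight threshold. It holds for all buffer sizes, deadlines and nonnegative weights, with no additive constant. Ties may be broken in any way that does not reorder packets already in the queue. This convention is implicit in the original proof, and we show that the theorem fails without it.

## 1 Introduction

In the *bounded delay* model of buffer management [4, 5], packets reach a switch over time, and each is worth its weight if it is sent by its deadline. The switch can send one packet per time step and tries to collect as much weight as possible. An online algorithm is *$c$-competitive* if it always collects at least $1/c$ of the offline optimum. With unlimited storage, sending the heaviest pending packet gives ratio 2 [4, 5], and the best possible deterministic ratio is the golden ratio 1.618 [10].

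Azar and Levy [1] studied the problem with several buffers of finite size and obtained ratio 9.82. For one buffer, Li [7] obtained ratio 3, or 2.618 with randomization. Fung [3] improved both bounds to 2 with the algorithm GREEDYQUEUE (GRQ).

We know of two analyses of GRQ. Fung's uses three kinds of charges. Those of the third kind are placed by an incremental procedure, and an induction over time, involving six sets of charges, shows that there is always room for them. Li's [8], modelled on Kimbrel's proof for FIFO buffers [6], uses a potential that depends on both GRQ's queue and the optimal schedule. It treats transmissions and arrivals separately, and divides the arrivals according to which algorithm accepts the packet.

In this note we give a proof that needs neither charges nor a potential. Fix a weight threshold, and consider a maximal interval in which GRQ keeps sending packets that meet it. If the interval is at least as long as the buffer size, the optimum has no room to save more packets for later than GRQ has just sent. If it is shorter, GRQ has itself sent every such packet that the optimum saves from the interval. These two observations give the ratio 2.

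The tools are borrowed. Lemma 1 is the slot monotonicity property of [3], which both earlier analyses use and which we prove again here. Treating one threshold at a time is the idea behind the zero-one principle of Azar and Richter [2]. Busy periods for a given priority level are a standard device; see [9] for a use in packet scheduling. Our count for short intervals is the familiar one for the greedy algorithm with unlimited storage [4, 5]. What we add is the comparison of the length of a busy period with the buffer size, which replaces the whole charging scheme.

## 2 The GRQ Algorithm and Its Analysis

**Notation.** The input is a finite set of packets. Packet $p$ has a weight $w(p)\ge 0$, an integer release time $r(p)$ and an integer deadline $d(p)\ge r(p)$. The buffer size is $B\ge 1$. The *candidates* at time $t$ are the packets left in the buffer from the previous step together with those released at $t$. An algorithm keeps at most $B$ candidates and discards the others permanently. It may then send one kept packet whose deadline is at least $t$. We fix an optimal offline schedule OPT, which obeys the same rules.

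**Description of the algorithm.** At time $t$, GRQ builds its queue afresh from $B$ empty slots, labelled $t,\dots,t+B-1$. The candidates take turns in order of nonincreasing weight. Candidate $p$ is put in the lowest empty slot, provided that there is one and that its label is at most $d(p)$. Otherwise $p$ is discarded. GRQ then sends the packet in slot $t$, if any.

Ties are arbitrary, except that the packets left from the previous step keep their relative order. Any fixed priority order on packets of equal weight has this property. We return to this point in Section 3.

**Two properties.** The first says that a filled slot guarantees a later transmission.

**Lemma 1** *If GRQ ever puts a packet $p$ in slot $i$, then at time $i$ it sends a packet of weight at least $w(p)$.*

*Proof.* Let $p_{t+1},\dots,p_m$ be the packets left after some step $t$, with $p_j$ in slot $j$. At time $t+1$ they take their turns in the same order. By induction on $j$, slots $t+1,\dots,j$ are full after the turn of $p_j$. Indeed, the slots below $j$ are full before that turn, and since $d(p_j)\ge j$, packet $p_j$ takes slot $j$ if it is still empty. So slot $j$ goes to $p_j$ or to a packet with an earlier turn, which weighs at least as much. Applying this to slot $i$ at each step until time $i$ proves the lemma. □

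Fix a threshold $\theta>0$. Call a packet *heavy* if its weight is at least $\theta$, and call a time step *busy* if GRQ sends a heavy packet in it. A *busy period* is a maximal interval $I$ of busy steps, and $|I|$ is its number of steps.

**Lemma 2** *Of the heavy packets released during a busy period $I$, OPT sends at most $2|I|$.*

*Proof.* OPT sends at most $|I|$ of them during $I$. Let $L$ be the set of those it sends after $I$. We show that $|L|\le |I|$.

Suppose $|I|\ge B$. All of $L$ is in OPT's buffer at the end of $I$, so $|L|\le B\le |I|$.

Suppose $|I|<B$, and let $e$ be the first step after $I$. Slot $e$ is part of the queue at every time $t\in I$, because $t<e\le t+|I|\le t+B-1$. Step $e$ is not busy, so by Lemma 1 no heavy packet is ever put in slot $e$. As heavy packets go first, this slot is empty whenever a packet $p\in L$ has its turn at a time up to $e$. Since $d(p)\ge e$, GRQ does not discard $p$ during $I$. Nor is $p$ still a candidate at time $e$, for it would then take slot $e$. Hence GRQ sends all of $L$ during $I$, and again $|L|\le |I|$. □

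**Counting.** Let $N_{\mathrm{OPT}}(\theta)$ and $N_{\mathrm{GRQ}}(\theta)$ be the numbers of heavy packets sent by the two schedules. Every heavy packet $p$ is released in a busy step, because at time $r(p)$ the first slot goes to $p$ or to a packet with an earlier turn. Summing Lemma 2 over the busy periods therefore gives
$$N_{\mathrm{OPT}}(\theta)\le \sum_I 2|I| = 2N_{\mathrm{GRQ}}(\theta).$$
A packet of weight $w$ is heavy exactly when $\theta\in(0,w]$, so the total weights sent satisfy
$$w(\mathrm{OPT})=\int_0^\infty N_{\mathrm{OPT}}(\theta)\,d\theta\le 2\int_0^\infty N_{\mathrm{GRQ}}(\theta)\,d\theta=2\,w(\mathrm{GRQ}).$$
This proves Fung's theorem.

**Theorem 1** *For a single buffer of any size $B\ge1$, and any tie-breaking that preserves the order of queued packets, GRQ is 2-competitive.*

## 3 Conclusion

The proof uses the capacity of OPT's buffer just once, in the first case of Lemma 2. Its bound is tight for every $B\ge2$, by the usual example for the greedy algorithm. At time 1, release a packet of weight $1$ with deadline 1 and a packet of weight $1+\epsilon$ with deadline 2. GRQ gains $1+\epsilon$, while OPT gains $2+\epsilon$.

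Finally, our convention on ties does not weaken the result of [3]. That paper allows arbitrary ties, but its proof of slot monotonicity inserts new packets into the existing queue, and so preserves the order of the old ones. We too use the convention only for that lemma.

If queued packets could be reordered freely, the theorem would be false. Take $B=5$ and unit weights. At time 1, release $p_1,\dots,p_5$ with $d(p_i)=i$, and four packets with deadline 7. At each of times 2 and 3, release one packet that is due immediately. Let GRQ begin with $p_1,\dots,p_5$ at time 1, with $p_5,p_4$ at time 2, and with $p_4$ at time 3. It then sends only $p_1$, $p_5$ and $p_4$. OPT sends seven packets: $p_1$, the two later arrivals, and the four packets with deadline 7. The ratio is $7/3$, and repeating the instance shows that an additive constant would not help.
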